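\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Root-$n$ Estimation in the Semiparametric Clusterwise Index\\ Distribution Model with Overlapping Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the clusterwise index distribution model, the response depends on the covariates through a cluster-specific index and an unknown bivariate function. The existing oracle theorem for this model concerns a local minimizer in a neighborhood defined by the unobserved labels. We construct an estimator from the unlabeled data alone. Under conditions that include nonparallel slopes, it selects the number of clusters consistently, is $\sqrt n$-consistent and asymptotically normal for the index coefficients, and estimates the bivariate function at the rate $n^{-2/5}$. The clusters may overlap, and the membership probabilities need no smoothness or dimension reduction. The construction uses a determinant of residual processes, which has conditional mean zero whichever cluster generated the observation. We also prove that the model is globally identified. An accompanying clustering rule attains the Bayes error, and it yields the oracle property without localization when the clusters have separated supports.
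\end{abstract}

\section{Introduction}

Housing markets and patient populations often contain subgroups that respond differently to the same covariates, and subgroup membership is seldom recorded. Teng and Chiang (2025) proposed the clusterwise index distribution (CID) model for such data. Each cluster has its own linear index, and all clusters share an unspecified conditional distribution of the response given the index. The basic inferential question is whether the index coefficients can be estimated at the parametric rate without the labels.

One line of work gives each subject its own coefficients and shrinks them toward a few centers (Ma and Huang, 2017; Tang, Xue, and Qu, 2021). Theorem 1 of Teng and Chiang (2025) belongs to this line. It asserts that a separation penalty estimator equals, with probability tending to one, the oracle estimator computed from the true labels. Asymptotic normality is deduced from this equality. The December 2026 revision of that paper clarifies that the result concerns a local minimizer in a shrinking neighborhood of the true subject coefficients. The same holds for the results of Teng, Fan, Chiang, and Lim (2026), who also observe that fixed overlap precludes exact recovery. Since the neighborhood determines every label, these theorems do not establish consistency of an estimator computed from unlabeled data.

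A second line works with the mixture distribution. Xiang and Yao (2020) allow single-index membership probabilities and assume normal components. Hunter and Young (2012) and Ma, Wang, Xu, and Yao (2021) allow unknown error distributions in linear regressions with constant weights. Auder, Gassiat, and Loum (2018) identify mixtures of binary regressions with an unknown link and constant weights. Kitamura and Laage (2018) identify mixtures of nonparallel regression functions, in one case with unrestricted weights, by taking limits of Fourier and Laplace transforms. Their argument relies on additive errors that are independent of the covariates. The CID model has no such structure, and Teng et al.\ (2026) cite identifiability as an obstacle to the mixture approach.

We carry out the mixture approach for the CID model with nonparallel slopes, and make three contributions. First, the number of clusters and all model components are identified (Theorem \ref{thm:id}). Second, a data-driven estimator of the index coefficients is $\sqrt n$-consistent and asymptotically normal, with a consistent variance estimator (Theorem \ref{thm:main}). This is the main result. It allows any fixed numbers of clusters and covariates, overlapping components, and merely measurable membership probabilities. Third, a single clustering rule attains the Bayes error in general and has the oracle property under separation (Theorem \ref{thm:cl}). Our assumptions include identifying conditions that the local theory does not impose. Proposition \ref{prop:scope}(c) shows that some such condition is unavoidable.

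Several ideas have precedents. Multiplying residuals to remove a latent label underlies the method of Vidal, Ma, and Sastry (2005). Removing a mixing distribution by projection is the functional differencing of Bonhomme (2012), where the components are parametric. We use sieve instruments as in Ai and Chen (2003), one-step estimation with sample splitting as in Bickel, Klaassen, Ritov, and Wellner (1993), and compactness of cross terms as in Breiman and Friedman (1985). The main new step is Lemma \ref{lem:coer}, which shows that the problem remains well posed in $L^2$ when both the components and the weights are unknown functions.

Section \ref{sec:model} sets out the model and its identification. Section \ref{sec:est} states the results on estimation and clustering, Section \ref{sec:impl} gives the complete procedure, and Section \ref{sec:disc} discusses its limits. Assumptions and proofs are in the Appendix.

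\section{Model Formulation and Identification}\label{sec:model}

Let $(X_i,Y_i,C_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,C)$, where $X\in\R^p$, $p\ge2$, and the label $C\in\{1,\dots,k\}$ is unobserved. Write $z=(1,x^\top)^\top$. After a fixed increasing transformation we may take $Y\in[0,1]$. We regard distribution functions and $U=I(Y\le\cdot)$ as elements of $H=L^2[0,1]$.

\subsection{Clusterwise Index Distribution Model}

The CID model states that $P(Y\le y\mid X=x,C=\ell)=G(y,v_\ell(x))$, where $v_\ell(x)=\gamma_\ell^\top z$ has slope $b_\ell\in\R^p$. Put $G(v)=G(\cdot,v)\in H$ and $\pi_\ell(x)=P(C=\ell\mid X=x)$. A superscript $\oo$ marks the true values of $k$, $\gamma$, $G$, and of quantities built from them. The observable conditional distribution is
\begin{equation}\label{eq:mix}
F_x=\E[U\mid X=x]=\sum_{\ell=1}^{k^\oo}\pi_\ell(x)\,G^\oo(v^\oo_\ell(x)).
\end{equation}
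No form is imposed on $\pi$, so membership models of every structural dimension are included.

To avoid sparse extremes of the indices, fix a compact convex set $\X_0$ and a number $r>0$, and let $\X_j=\{x:\operatorname{dist}(x,\X_0)\le jr\}$ for $j=1,2$. Define
\[
V_\ell(\gamma)=v_\ell(\X_1),\qquad V_\gamma=\bigcup_\ell V_\ell(\gamma),\qquad
D_\gamma=\{x\in\X_2:\ v_\ell(x)\in V_\ell(\gamma)\text{ for all }\ell\}.
\]
Thus $\X_1\subset D_\gamma\subset\X_2$. We write $V^\oo$ and $D^\oo$ for the last two sets at $\gamma^\oo$.

Call $\gamma$ \emph{admissible} if $(\gamma_{10},\gamma_{11})=(0,1)$, the slopes are pairwise linearly independent, and the interiors of the intervals $V_\ell(\gamma)$ have a connected union. The last requirement ties the scales of the indices together: if two index ranges were disjoint, one index could be rescaled and the change absorbed into $G$. The $q=k(p+1)-2$ free coordinates of $\gamma$ are denoted by $\gamma_*$, and admissibility is an open condition on them. Two coefficient vectors are \emph{equivalent} if their indices agree after a relabeling and one common invertible affine map. Given a fixed $\varepsilon>0$, a \emph{weight function} is a measurable map $\rho:\X_2\to[\varepsilon,1]^k$ with $\sum_\ell\rho_\ell=1$.

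\subsection{Identification}

Assumptions A1--A5 are stated in Appendix \ref{app:ass}. They require a covariate density bounded above and below on $\X_2$, membership probabilities bounded below, slopes in general position, a smooth and complete family $G^\oo$, and a nondegeneracy condition on $\pi$.

\begin{thm}\label{thm:id}
Assume A1--A5. Let $\gamma$ be admissible with $k$ clusters, let $G$ be a continuous $H$-valued function, and let $\rho$ be a weight function. If $\sum_\ell\rho_\ell(x)G(v_\ell(x))=F_x$ a.e.\ on $\X_2$, then $k=k^\oo$ and $\gamma$ is equivalent to $\gamma^\oo$. After the corresponding relabeling and affine change of index, $G=G^\oo$ on $V^\oo$ and $\rho=\pi$ a.e.\ on $D^\oo$.
\end{thm}
\begin{proof} See Appendix \ref{app:id}. \end{proof}

The next result describes the scope of the assumptions.

\begin{prop}\label{prop:scope}
\begin{itemize}
\item[(a)] Let $G^\oo(y,v)=F_0(\chi(y)-\mu(v))$, where $F_0$ has a Lipschitz density, $\chi:(0,1)\to\R$ is an increasing bijection, and $\mu$ has a positive Lipschitz derivative. Then A4 holds for a large enough constant $M$.
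\item[(b)] Assume A1--A3. If $k^\oo\le2$, then A5 holds for every weight function $\pi$. For any $k^\oo<1/\varepsilon$, it holds on a set of weight functions that is open and dense in the supremum norm.
\item[(c)] If equal slopes are allowed, then $\gamma$ need not be identified, even when $k=2$ and $\pi=(1/2,1/2)$ are known.
\end{itemize}
\end{prop}
\begin{proof} See Appendix \ref{app:scope}. \end{proof}

Part (a) covers linear models, monotone single-index models, and linear transformation models with unknown error distributions.

\section{Estimation and Clustering with an Unknown Number of Clusters}\label{sec:est}

\subsection{Determinant Residual Estimation}\label{sec:det}

For $a_1,\dots,a_k\in H$, let $a_1\wedge\dots\wedge a_k$ be the function $(k!)^{-1/2}\det[a_\ell(y_j)]$ in $L^2([0,1]^k)$. The inner product of two such products is the Gram determinant $\det[\ip{a_\ell}{a'_m}]$. For $\theta=(\gamma,G)$, put $g_\ell=G(v_\ell(X))$ and
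\[
R_\theta=(U-g_1)\wedge\dots\wedge(U-g_k),\qquad
\Delta_\theta=(g_1-g_2)\wedge\dots\wedge(g_1-g_k),
\]
with $\Delta_\theta=1$ when $k=1$. Subtracting the first factor from the others shows that
\begin{equation}\label{eq:key}
R_\theta=\Big(U-\sum_\ell p_\ell g_\ell\Big)\wedge\Delta_\theta\qquad\text{whenever }\sum_\ell p_\ell=1 .
\end{equation}
Taking $p_\ell=I(C=\ell)$ gives
\begin{equation}\label{eq:moment}
\E[R^\oo\mid X,C]=0 .
\end{equation}
The residual $R_\theta$ involves neither the labels nor their probabilities.

We solve the moment restriction \eqref{eq:moment} by Newton steps. Let $\mathcal V$ be the interval and $\mathbb G$ the class of smooth functions specified in Appendix \ref{app:ass}. A perturbation of $\theta$ is a pair $\xi=(\delta,h)$ in the Hilbert space $\Xi=\R^q\times L^2(\mathcal V;H)$, where $\delta=(\delta_1,\dots,\delta_k)$ has $\delta_{10}=\delta_{11}=0$. Its first-order effect on $g_\ell$ is
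\[
\xi_\ell(x)=h(v_\ell(x))+G'(v_\ell(x))\,\delta_\ell^\top z .
\]
The negative derivative of $R_\theta$, and the instrument associated with a weight function $\rho$, are
\[
B_\theta\xi=\sum_\ell(U-g_1)\wedge\dots\wedge\xi_\ell\wedge\dots\wedge(U-g_k),\qquad
A_{\theta,\rho}\xi=I(X\in D_\gamma)\Big(\sum_\ell\rho_\ell\xi_\ell\Big)\wedge\Delta_\theta ,
\]
where $\xi_\ell$ replaces the $\ell$th factor. Let $\Xi_\gamma$ consist of the pairs whose $h$ vanishes outside $V_\gamma$. Let $\Xi_{\gamma,N}\subset\Xi_\gamma$ consist of those whose $h$ is affine on each of $N$ equal subintervals of $V_\gamma$, with jumps allowed at the knots.

Given a sample with empirical mean $\PP$, a \emph{Newton step} from $\theta$ finds $\widehat\xi=(\widehat\delta,\widehat h)\in\Xi_{\gamma,N}$ solving the linear equations
\begin{equation}\label{eq:newton}
\PP\ip{A_{\theta,\rho}\zeta}{R_\theta-B_\theta\widehat\xi\,}=0\qquad\text{for all }\zeta\in\Xi_{\gamma,N}.
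\end{equation}
It returns $\theta^+=(\gamma+\widehat\delta,G^+)$, where $G^+$ is an element of $\mathbb G$ nearest to $G+\widehat h$ in $L^2(V_\gamma;H)$. We set $\theta^+=\theta$ if \eqref{eq:newton} has no unique solution, if $\gamma+\widehat\delta$ is inadmissible, or if its indices leave $\mathcal V$ on $\X_2$.

Section \ref{sec:impl} combines a global initial fit with such steps to define $\widehat k$, $\widehat\gamma$, and $\widehat G$. In the step that produces $\widehat\gamma$, let $A(x)$ be the map $\zeta\mapsto(A_{\theta,\rho}\zeta)(x)$ on $\Xi_{\gamma,N}$, and let $\widehat J=\PP A(X)^*B_\theta$. Let $\widehat\varphi$ be the $\R^q$-component of $\widehat J^{-1}A(X)^*R_\theta$, and set $\widehat\Sigma=\PP\widehat\varphi\widehat\varphi^\top$.

To describe the limit, regard $A^\oo=A_{\theta^\oo,\pi}$ as an operator into the square integrable functions of $X$. By Lemma \ref{lem:coer}, $S=A^{\oo*}A^\oo$ is boundedly invertible on $\Xi_{\gamma^\oo}$. Let $u_j\in\Xi$ be the $j$th unit vector of $\R^q$ paired with $h=0$, and define
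\[
\varphi_j(X,Y)=\ip{A^\oo S^{-1}u_j}{R^\oo},\quad j=1,\dots,q,\qquad \Sigma=\E[\varphi\varphi^\top].
\]

\begin{thm}\label{thm:main}
Under A1--A5, $P(\widehat k=k^\oo)\to1$ and
\[
\sqrt n(\widehat\gamma_*-\gamma^\oo_*)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i,Y_i)+o_p(1)\stackrel{d}{\longrightarrow}N(0,\Sigma).
\]
Moreover, $\widehat\Sigma\stackrel{p}{\to}\Sigma$ and $\|\widehat G-G^\oo\|_{L^2(V^\oo;H)}=O_p(n^{-2/5})$. The matrix $\Sigma$ is positive definite if the support of $G^\oo(\cdot,v)$ is the same for all $v\in V^\oo$.
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{rem}
These are the rates familiar from labeled data. In particular, $n^{-2/5}$ is the optimal rate for a twice differentiable regression function of one variable (Stone, 1982). They are attained although the assumptions provide no rate for estimating $\pi$. The estimate of $\pi$ enters only through the instrument, so its consistency is enough.
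\end{rem}

\subsection{Optimal Clustering and the Oracle Property}

Let $\rho$ and $\widetilde\theta=(\widetilde\gamma,\widetilde G)$ be the estimators from Steps 2 and 3 of Section \ref{sec:impl}, and let $\sigma=(\log n)^{-1/2}$. Assign observation $i$ to a cluster $\widehat C_i$ that maximizes $s_\ell(X_i,Y_i)$ over $\ell$, where
\[
s_\ell(x,y)=\rho_\ell(x)\int e^{-|y-y'|/\sigma}\,d_{y'}\widetilde G(y',\widetilde\gamma_\ell^\top z).
\]
We assess labelings on the trimmed sample $\mathcal I=\{i:X_i\in\X_1\}$. For a labeling $\bar C$ with values in $\{1,\dots,k^\oo\}$, let $\operatorname{err}(\bar C)$ be the number of errors in $\mathcal I$, minimized over relabelings and divided by $n$. The corresponding Bayes error is
\[
\omega=\E\big[I(X\in\X_1)\{1-\max_\ell P(C=\ell\mid X,Y)\}\big].
\]
Call the clusters \emph{separated} if the set $\{(y,v):v\in V^\oo,\ y\in\operatorname{supp}G^\oo(\cdot,v)\}$ is closed and the $k^\oo$ component supports are disjoint at every $x\in\X_1$.

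\begin{thm}\label{thm:cl}
Assume A1--A5.
\begin{itemize}
\item[(a)] Every labeling $\bar C$ computed from the data satisfies $P\{\operatorname{err}(\bar C)=0\}\le k^\oo!\,(1-\omega)^n$ and $\operatorname{err}(\bar C)\ge\omega-o_p(1)$.
\item[(b)] $\operatorname{err}(\widehat C)\stackrel{p}{\to}\omega$.
\item[(c)] If the clusters are separated, then $P(\widehat C_i=C_i\text{ for all }i\in\mathcal I)\to1$. Hence any estimator computed from $\{(X_i,Y_i,\widehat C_i)\}_{i\in\mathcal I}$ equals its oracle version with probability tending to one.
\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{app:cl}. \end{proof}

\begin{rem}
Part (a) is the standard Bayes bound, and it quantifies the observation of Teng et al.\ (2026). When $\omega>0$, no data-driven estimator recovers the labels, including the global minimizer of the separation penalty criterion. Theorem \ref{thm:main} holds in that case as well. Under separation, part (c) applied to the pseudo least integrated squares fit gives the oracle conclusion of Teng and Chiang (2025) on the trimmed sample, with no localization.
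\end{rem}

\section{Estimation Implementation}\label{sec:impl}

The restriction \eqref{eq:moment} has spurious solutions, such as a constant $G$ when $k\ge2$. The procedure therefore starts from a global fit of \eqref{eq:mix}. All minimizers are chosen measurably.

\begin{description}
\item[Step 1.] Put $L=\lceil\log n\rceil$ and $n_0=\lfloor n/\log^2n\rfloor$. Set aside blocks $0,1,\dots,L$, each of size $n_0$. The remaining $n-o(n)$ observations form the main block.
\item[Step 2.] From block $0$, compute the histogram regression estimator $\bar F_x$ of $U$ on $X$, using cubes of side $n_0^{-1/(2p)}$. Minimize
\[
\int_{\X_2}\Big\|\bar F_x-\sum_{\ell=1}^k\rho_\ell(x)G(v_\ell(x))\Big\|^2dx
\]
over $k\le1/\varepsilon$, $\gamma\in\Gamma_k$, $G\in\mathbb G$, and weight functions $\rho$. Denote the result by $(\widehat k,\theta_0,\rho)$.
\item[Step 3.] Keep $\rho$ fixed and take $N=\lceil n^{3/10}\rceil$. For $j=1,\dots,L$, obtain $\theta_j$ by a Newton step from $\theta_{j-1}$ on block $j$. Put $\widetilde\theta=\theta_L$.
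\item[Step 4.] Obtain $\widehat\gamma$ and $\widehat\Sigma$ by a Newton step from $\widetilde\theta$ on the main block, with $N=\lceil n^{3/10}\rceil$.
\item[Step 5.] Obtain $\widehat G$ by a Newton step from $\widetilde\theta$ on the main block, with $N=\lceil n^{1/5}\rceil$.
\end{description}

The minimum in Step 2 exists because $\rho$ can be optimized pointwise, which leaves a continuous function on a compact set. No penalty on $k$ is needed, since Theorem \ref{thm:id} excludes representations with either too few or too many clusters.

\section{Discussion}\label{sec:disc}

Parametric-rate inference in the CID model does not require recovering the clusters. The determinant residual removes the labels and their probabilities from the estimating equation, and nonparallel slopes make that equation well posed.

The results have limits. The covariates are continuous, and the bounds $\varepsilon$, $M$, and $\Gamma_k$ are fixed in advance. Clusters that differ only in their intercepts, or only in the effects of discrete covariates, are not covered. This excludes the simulation designs of Teng and Chiang (2025), and Proposition \ref{prop:scope}(c) shows that the intercept-only case needs another source of identification. Step 2 is a nonconvex problem, for which we give no complexity bound, and we have not studied finite-sample performance. Finally, we do not claim that $\Sigma$ is the semiparametric efficiency bound. Weighting the instrument optimally is a natural next problem.

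\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica} 71, 1795--1843.

Auder, B., Gassiat, E., and Loum, M. A. (2018). Least squares moment identification of binary regression mixtures models. arXiv:1811.01714.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.} 80, 580--598.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

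Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. \emph{J. Nonparametr. Stat.} 24, 19--38.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 410--423.

Ma, Y., Wang, S., Xu, L., and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. \emph{TEST} 30. arXiv:1811.01117.

Reed, M. and Simon, B. (1980). \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

Tang, X., Xue, F., and Qu, A. (2021). Individualized multidirectional variable selection. \emph{J. Amer. Statist. Assoc.} 116, 1280--1296.

Teng, J.-C. and Chiang, C.-T. (2025). Unsupervised learning in a general semiparametric clusterwise index distribution model. arXiv:2509.24987. Revised December 2026 as: A general semiparametric class-specific index distribution model with latent class memberships.

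Teng, J.-C., Fan, S.-H., Chiang, C.-T., and Lim, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.

Vidal, R., Ma, Y., and Sastry, S. (2005). Generalized principal component analysis (GPCA). \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 27, 1945--1959.

Xiang, S. and Yao, W. (2020). Semiparametric mixtures of regressions with single-index for model based clustering. \emph{Adv. Data Anal. Classif.} 14. arXiv:1708.04142.
\par}

\appendix
\section{Appendix}

\subsection{Assumptions}\label{app:ass}

For each $k\le1/\varepsilon$, let $\Gamma_k$ be a compact, possibly empty, set of admissible vectors with $k$ clusters. Let $\mathcal V$ be a compact interval whose interior contains all their index values on $\X_2$. Let $\mathbb F\subset H$ be the set of distribution functions on $[0,1]$, which is compact by Helly's theorem. For a fixed $M$, let $\mathbb G$ be the set of maps $G:\mathcal V\to\mathbb F$ whose derivative in $H$ is bounded by $M$ and is $M$-Lipschitz. By the Arzel\`a--Ascoli theorem, $\mathbb G$ is compact in the supremum norm.

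\begin{itemize}
\item[A1.] On $\X_2$, $X$ has a Lebesgue density $f$ that is bounded above and away from zero.
\item[A2.] $\pi_\ell\ge\varepsilon$ on $\X_2$ for every $\ell$.
\item[A3.] $\gamma^\oo\in\Gamma_{k^\oo}$, and no other element of $\Gamma_{k^\oo}$ is equivalent to $\gamma^\oo$. For all $\ell$ and all $m\ne m'$, $b^\oo_m-b^\oo_{m'}$ is not a scalar multiple of $b^\oo_\ell$.
\item[A4.] $G^\oo\in\mathbb G$. The only finite signed measure $\nu$ on the interval $V^+=\bigcup_\ell v^\oo_\ell(\X_2)$ with $\int G^{\oo\prime}(v)\,\nu(dv)=0$ is $\nu=0$.
\item[A5.] If $\eta\in L^2(V^\oo)$ and $\sum_\ell\pi_\ell\,\eta(v^\oo_\ell)=0$ a.e.\ on $D^\oo$, then $\eta=0$.
\end{itemize}

The uniqueness requirement in A3 is a labeling convention. The slope condition in A3 holds for almost every choice of slopes, and it follows from admissibility when $k^\oo\le2$.

\subsection{Notation and Elementary Facts}

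The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that do not depend on $n$, $N$, $\rho$, or $G\in\mathbb G$, and that are locally uniform in admissible $\gamma$. Weak convergence is written $\rightharpoonup$.

\emph{Slices.} Let $\gamma$ be admissible, $\bar b_\ell=b_\ell/|b_\ell|$, and $\kappa=1-\max_{\ell\ne m}|\bar b_\ell^\top\bar b_m|>0$, with $\kappa=1$ if $k=1$. Each $t\in V_\ell(\gamma)$ equals $v_\ell(x_0+s\bar b_\ell)$ for some $x_0\in\X_0$ and $|s|\le r$. Consider the disc
\begin{equation}\label{eq:disc}
\{x_0+s\bar b_\ell+w:\ w\perp b_\ell,\ |w|\le\kappa r\}.
\end{equation}
Its points satisfy $|x-x_0|\le2r$ and $|\bar b_m^\top(x-x_0)|\le r$ for all $m$. It therefore lies in $D_\gamma\cap\{v_\ell=t\}$. By Fubini's theorem,
\begin{equation}\label{eq:slice}
\|\eta(v_\ell)\|_{L^2(D_\gamma)}\asymp\|\eta\|_{L^2(V_\ell(\gamma))}
\end{equation}
for scalar or $H$-valued $\eta$.

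\emph{Interpolation.} Let $h=G^\oo-G$ with $G\in\mathbb G$, and let $V\subset\mathcal V$ be an interval with length bounded below. Taylor's formula gives $\|h'(t)\|\le\|h(t\pm a)-h(t)\|/a+Ma$. Thus uniform convergence on $V$ within $\mathbb G$ implies uniform convergence of derivatives. Taking $a\asymp\|h\|_{L^2(V)}^{1/2}$, and then integrating $h'$, also gives
\begin{equation}\label{eq:interp}
\|h'\|_{L^2(V)}+\sup_V\|h\|\lesssim\|h\|_{L^2(V)}^{1/2}.
\end{equation}
If $V'\subset\mathcal V$ lies within distance $a\le|V|$ of $V$, the bound $\|h(t)\|\le\|h(t\pm a)\|+2Ma$ gives
\begin{equation}\label{eq:ext}
\|h\|_{L^2(V')}\lesssim\|h\|_{L^2(V)}+a^{3/2}.
\end{equation}
When $k=k^\oo$, we measure the error of $\theta$ by $d(\theta)=|\gamma-\gamma^\oo|+\|G-G^\oo\|_{L^2(V_\gamma)}$.

\emph{Completeness.} By A4 and the Hahn--Banach theorem, the functions $\ip{\phi}{G^{\oo\prime}(\cdot)}$, $\phi\in H$, are dense in $C(V^+)$. Hence
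\begin{equation}\label{eq:dense}
\Psi=\{\alpha+\ip{\phi}{G^\oo(\cdot)}:\alpha\in\R,\ \phi\in H\}\quad\text{is dense in }C^1(V^+).
\end{equation}
In particular, the values of $G^\oo$ at finitely many distinct points of $V^+$ are affinely independent. So $\Delta^\oo(x)\ne0$ whenever the true indices at $x$ are distinct, which is the case for a.e.\ $x\in\X_2$. Finally, if $P_x$ is the projection onto the span of the differences $g^\oo_1-g^\oo_m$ at $x$, then
\begin{equation}\label{eq:proj}
\|a\wedge\Delta^\oo(x)\|^2=\|\Delta^\oo(x)\|^2\big(\|a\|^2-\|P_xa\|^2\big),\qquad a\in H.
\end{equation}

\subsection{Technical Lemmas}

\begin{lem}\label{lem:dec}
Let $v_n\to v$ and $w_n\to w$ be affine functions on $\R^p$, where $v$ and $w$ have linearly independent slopes.
\begin{itemize}
\item[(a)] The operators $h\mapsto h(v_n)$ from $L^2(\R;H)$ to $L^2(\X_2;H)$ converge strongly, and so do their adjoints.
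\item[(b)] If $a_n\to a$ in $L^2(\X_2)$, the bilinear forms $\int_{\X_2}a_n\,\eta(v_n)\,\psi(w_n)\,dx$ have kernels that converge in $L^2(\R^2)$. In particular, the forms are compact, and they tend to zero along any $\eta_n\rightharpoonup0$ and bounded $\psi_n$ in $L^2(\R)$.
\end{itemize}
\end{lem}

\begin{proof}
Complete $(v_n,w_n)$ to affine coordinate systems that converge to an invertible one. The corresponding changes of variables converge strongly on $L^2(\R^p)$, as one checks on continuous functions with compact support. Integrating out coordinates is a bounded operation on $L^2$ functions supported in a fixed ball. Integrating out all but the first coordinate gives the adjoints in (a), and all but the first two gives the kernels in (b). The operators in (a) are uniformly bounded and converge on continuous $h$, so they also converge strongly.
\end{proof}

\begin{lem}\label{lem:osc}
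Let $\gamma$ be admissible, let $\rho$ be a weight function, and let $E\subset D_\gamma$ satisfy \eqref{eq:slice} in place of $D_\gamma$. Then $T\eta=\sum_\ell\rho_\ell\,\eta(v_\ell)$ defines an operator from $L^2(V_\gamma)$ to $L^2(E)$ with closed range.

Let $w_j$ be finitely many nonconstant affine functions with pairwise nonparallel slopes, and let $a_j\in L^2(E)$. Suppose that the distance from $U_\lambda=\sum_ja_je^{i\lambda w_j}$ to the complexified range of $T$ tends to zero as $\lambda\to\infty$. Call $\ell$ and $j$ partners if $v_\ell$ and $w_j$ have parallel slopes. Then there are $\eta_\lambda\in L^2(V_\gamma)$ such that, in $L^2(E)$:
\begin{itemize}
\item[(i)] $\rho_\ell\,\eta_\lambda(v_\ell)-a_je^{i\lambda w_j}\to0$ if $\ell$ and $j$ are partners;
\item[(ii)] $\eta_\lambda(v_\ell)\to0$ if $\ell$ has no partner, and $a_j=0$ if $j$ has no partner.
\end{itemize}
If the $w_j$ are the indices $v_\ell$ themselves, then there is one $s\in L^2(V_\gamma)$ with $a_\ell=\rho_\ell\,s(v_\ell)$ a.e.\ on $E$ for all $\ell$.
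\end{lem}

\begin{proof}
By \eqref{eq:slice}, the diagonal terms of $T^*T$ add up to multiplication by a function bounded above and below. The other terms are compact by Lemma \ref{lem:dec}(b). Hence $T$ has closed range and a bounded pseudoinverse $T^\dagger$.

The Riemann--Lebesgue lemma gives $U_\lambda\rightharpoonup0$. Thus $\eta_\lambda=T^\dagger U_\lambda\rightharpoonup0$, while $\|T\eta_\lambda-U_\lambda\|\to0$. Group the terms of $T\eta_\lambda-U_\lambda$ by the direction of their slopes. Each group contains at most one $\ell$ and at most one $j$. The inner product of two terms from different groups tends to zero. This follows from Lemma \ref{lem:dec}(b) if either term contains $\eta_\lambda$, and from the Riemann--Lebesgue lemma otherwise. Each group therefore tends to zero in norm, which proves (i) and (ii).

In the last case, (i) says that $\eta_\lambda(v_\ell)e^{-i\lambda v_\ell}\to a_\ell/\rho_\ell$ for every $\ell$. By \eqref{eq:slice}, $\eta_\lambda(t)e^{-i\lambda t}$ is Cauchy in $L^2(V_\gamma)$. Take $s$ to be its limit.
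\end{proof}

\begin{lem}\label{lem:inj}
Under A1--A5, $A^\oo$ is injective on $\Xi_{\gamma^\oo}$.
\end{lem}

\begin{proof}
We omit the superscript $\oo$ from $v_\ell$, $b_\ell$, and $G$. Suppose that $A^\oo(\delta,h)=0$. By \eqref{eq:proj}, there are measurable functions $a_\ell$ with $\sum_\ell a_\ell=0$ such that
\begin{equation}\label{eq:null}
\sum_\ell\pi_\ell\{h(v_\ell)+G'(v_\ell)\delta_\ell^\top z\}=\sum_\ell a_\ell\,G(v_\ell)\qquad\text{a.e.\ on }D^\oo .
\end{equation}
Let $E_\tau=\{x\in D^\oo:|v_m(x)-v_{m'}(x)|\ge\tau\text{ for all }m\ne m'\}$. By A3, each difference $v_m-v_{m'}$ has a nonzero gradient along every disc \eqref{eq:disc}. Passing to $E_\tau$ thus removes measure $O(\tau)$ from each disc, and $E_\tau$ satisfies \eqref{eq:slice} for small $\tau$. The continuous function $\|\Delta^\oo\|$ is bounded below on $E_\tau$, so $a_\ell\in L^2(E_\tau)$.

Let $T$ be the operator of Lemma \ref{lem:osc} for $(\gamma^\oo,\pi,E_\tau)$. Pairing \eqref{eq:null} with $\phi\in H$ and using $\sum_\ell a_\ell=0$ shows that
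\begin{equation}\label{eq:range}
\sum_\ell a_\ell\,\psi(v_\ell)-\sum_\ell\pi_\ell\,(\delta_\ell^\top z)\,\psi'(v_\ell)\in\operatorname{range}T
\end{equation}
for every $\psi\in\Psi$. The range is closed, so by \eqref{eq:dense} this holds for every $\psi\in C^1(V^+)$.

First take $\psi(t)=ie^{i\lambda t}/\lambda$. The expression in \eqref{eq:range} becomes $\sum_\ell\pi_\ell(\delta_\ell^\top z)e^{i\lambda v_\ell}+O(1/\lambda)$. Lemma \ref{lem:osc} gives one function $s$ with $\delta_\ell^\top z=s(v_\ell)$ on $E_\tau$ for all $\ell$. Since $E_\tau$ has an interior point, the slope of $\delta_\ell^\top z$ is a multiple of $b_\ell$. Hence $\delta_\ell^\top z=\alpha_\ell+\beta_\ell v_\ell$, and $s(t)=\alpha_\ell+\beta_\ell t$ a.e.\ on $V_\ell(\gamma^\oo)$. The interiors of these intervals have a connected union, so $(\alpha_\ell,\beta_\ell)$ does not depend on $\ell$. The normalization gives $(\alpha_1,\beta_1)=(\delta_{10},\delta_{11})=0$. Therefore $\delta=0$.

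Next take $\psi(t)=e^{i\lambda t}$. Lemma \ref{lem:osc} gives a new $s\in L^2(V^\oo)$ with $a_\ell=\pi_\ell\,s(v_\ell)$ on $E_\tau$. By \eqref{eq:slice}, $s$ does not depend on small $\tau$, so this identity holds a.e.\ on $D^\oo$. Since $\sum_\ell a_\ell=0$, A5 gives $s=0$. Now \eqref{eq:null} reads $\sum_\ell\pi_\ell h(v_\ell)=0$. Applying A5 to each coordinate of $h$ gives $h=0$.
\end{proof}

\begin{lem}\label{lem:coer}
Under A1--A5, there are $c,d_0>0$ such that, whenever $d(\theta)\le d_0$ and $\|\rho-\pi\|_{L^2(D^\oo)}\le d_0$,
\[
\E\ip{A_{\theta,\rho}\xi}{A_{\theta,\pi}\xi}\ge c\|\xi\|^2\qquad\text{for all }\xi\in\Xi_\gamma .
\]
\end{lem}

\begin{proof}
It suffices to take any sequence with $d(\theta_n)\to0$ and $\rho_n\to\pi$ in $L^2(D^\oo)$, and to prove such a bound for all large $n$. Write $v_{n\ell}$, $V_n$, $D_n$, and $\Delta_n$ for the associated objects. On the fixed space $\Xi$, define
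\[
Q_n(\xi)=\E\ip{A_{\theta_n,\rho_n}\xi}{A_{\theta_n,\pi}\xi}+\|h\|^2_{L^2(\mathcal V\setminus V_n)}.
\]
We have $I_{D_n}\to I_{D^\oo}$ a.e. By the interpolation facts, $G_n$ and $G_n'$ converge uniformly on $V^\oo$. All multipliers in $A_{\theta_n,\rho_n}$ and $A_{\theta_n,\pi}$ are therefore bounded and converge in measure. By Lemma \ref{lem:dec}(a), both operators converge strongly to $A^\oo$, and their adjoints converge strongly to $A^{\oo*}$.

\emph{Step 1: a compactness principle.} Let $S_n\to S_\infty$ and $S_n^*\to S_\infty^*$ strongly on a Hilbert space. Suppose that
\begin{itemize}
\item[(i)] $\ip{\xi}{S_\infty\xi}>0$ for all $\xi\ne0$;
\item[(ii)] for some $c'>0$, $\liminf\{\ip{\zeta_n}{S_n\zeta_n}-c'\|\zeta_n\|^2\}\ge0$ whenever $\zeta_n\rightharpoonup0$.
\end{itemize}
Then $\liminf_n\inf_{\|\xi\|=1}\ip{\xi}{S_n\xi}>0$. To see this, take unit vectors $\xi_n$ approaching this lower limit along a subsequence on which $\xi_n\rightharpoonup\xi$. Write $\xi_n=\xi+\zeta_n$. The cross terms vanish by strong convergence. The limit is thus at least $\ip{\xi}{S_\infty\xi}+c'(1-\|\xi\|^2)$, which is positive.

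\emph{Step 2: the diagonal terms.} Shrink the discs \eqref{eq:disc} for the $\gamma_n$ to a common positive radius. We claim that, for large $n$,
\begin{equation}\label{eq:diag}
\int_{\mathcal D}\|a\wedge\Delta_n\|^2\gtrsim\|a\|^2\qquad\text{for every such disc }\mathcal D\text{ and every }a\in H.
\end{equation}
Otherwise, along a subsequence, the integrals tend to zero for unit vectors $a_n\rightharpoonup a$ and for discs converging to a disc $\mathcal D\subset D^\oo$ orthogonal to some $b^\oo_\ell$. By uniform convergence, $\int_{\mathcal D}\|a_n\wedge\Delta^\oo\|^2\to0$. Since $P_x$ has finite rank, \eqref{eq:proj} and dominated convergence give
\[
\int_{\mathcal D}\|\Delta^\oo(x)\|^2(1-\|P_xa\|^2)=0 .
\]
By A3, the true indices are distinct a.e.\ on $\mathcal D$. Hence $\|a\|=1$, and for a.e.\ $x\in\mathcal D$ we can write $a=\sum_m\alpha_m(x)G^\oo(v^\oo_m(x))$ with $\sum_m\alpha_m(x)=0$.

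Fix one such $x$. For $m\neq\ell$, the index $v^\oo_m$ is nonconstant on $\mathcal D$. We can therefore choose another such point $x'$, with distinct indices, for which no $v^\oo_m(x')$ with $m\ne\ell$ is an index value at $x$. Comparing the two representations, affine independence gives $\alpha_m(x')=0$ for $m\ne\ell$. The coefficients sum to zero, so $a=0$. This contradiction proves \eqref{eq:diag}.

\emph{Step 3: a scalar form.} For $\eta\in L^2(\mathcal V)$, let
\[
q_n(\eta)=\int_{D_n}f\,\|\Delta_n\|^2\Big\{\sum_\ell\rho_{n\ell}\,\eta(v_{n\ell})\Big\}\Big\{\sum_m\pi_m\,\eta(v_{nm})\Big\}dx+\|\eta\|^2_{L^2(\mathcal V\setminus V_n)}.
\]
The associated operators and their adjoints converge strongly, as above. The limit form is positive by A5, because $\Delta^\oo\ne0$ a.e. By \eqref{eq:diag} and $\|a\wedge\Delta_n\|\le\|a\|\|\Delta_n\|$, the terms with $\ell=m$ and the last term add up to at least a constant times $\|\eta\|^2$. The terms with $\ell\ne m$ vanish along weakly null sequences, by Lemma \ref{lem:dec}(b). Step 1 now gives $q_n(\eta)\ge c_1\|\eta\|^2$ for large $n$, with $c_1>0$.

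\emph{Step 4: the full form.} Condition (i) for $Q_n$ follows from Lemma \ref{lem:inj}. For (ii), the $\R^q$-component of a weakly null sequence tends to zero. It thus suffices to consider $Q_n(h_n)=Q_n((0,h_n))$ with $h_n\rightharpoonup0$.

Fix $\tau>0$. Since $\mathbb F$ is compact, there is a finite-rank orthogonal projection $\Pi$ on $H$ with $\|F-\Pi F\|\le\tau$ for all $F\in\mathbb F$. For $a,a'\in H$,
\[
\ip{a\wedge\Delta_n}{a'\wedge\Delta_n}=\ip{\Pi a\wedge\Delta_n}{\Pi a'\wedge\Delta_n}+\|\Delta_n\|^2\ip{a-\Pi a}{a'-\Pi a'}+O(\tau)\|a\|\|a'\| .
\]
Indeed, the identity is exact when every factor of $\Delta_n$ is replaced by its projection, and this replacement changes $\Delta_n$ by $O(\tau)$. Let $(\phi_j)$ be an orthonormal basis of $\ker\Pi$. Then
\[
Q_n(h_n)=Q_n(\Pi h_n)+\sum_jq_n(\ip{\phi_j}{h_n})+O(\tau)\|h_n\|^2 .
\]
By Step 3, the sum is at least $c_1\|h_n-\Pi h_n\|^2$. The function $\Pi h_n$ has finitely many scalar coordinates, so the terms of $Q_n(\Pi h_n)$ with $\ell\ne m$ tend to zero by Lemma \ref{lem:dec}(b). By \eqref{eq:diag}, its remaining terms add up to at least $c_2\|\Pi h_n\|^2$, where $c_2>0$ does not depend on $\Pi$. Letting $n\to\infty$ and then $\tau\to0$ proves (ii) with $c'=\min(c_1,c_2)$. Step 1 completes the proof.
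\end{proof}

For the next lemma, fix $(\theta,\rho)$ and consider a Newton step on a sample of size $n'$. Abbreviate $A(X)$ to $A$, and put $\widehat J=\PP A^*B_\theta$ and $J=\E A^*B_\theta$ on $\Xi_{\gamma,N}$. Let $\xi^\oo=(\gamma^\oo-\gamma,(G^\oo-G)I_{V_\gamma})$, and let $\xi^\oo_N$ be its orthogonal projection onto $\Xi_{\gamma,N}$.

\begin{lem}\label{lem:newton}
Under A1--A5, there are $c_0,d_0>0$ with the following property. Let $t\ge1$, and suppose that $d=d(\theta)$, $\|\rho-\pi\|_{L^2(D^\oo)}$, $1/N$, and $tN/\sqrt{n'}$ are all at most $d_0$. Then:
\begin{itemize}
\item[(a)] $\ip{\xi}{J\xi}\gtrsim\|\xi\|^2$ on $\Xi_{\gamma,N}$, and $\E\|\widehat J-J\|^2\lesssim N^2/n'$ in operator norm.
\item[(b)] Equation \eqref{eq:newton} is equivalent to $\widehat J(\widehat\xi-\xi^\oo_N)=\PP A^*R^\oo+W$, where
\[
\E\|\PP A^*R^\oo\|^2\lesssim N/n',\qquad (\E\|W\|^2)^{1/2}\lesssim d^{3/2}+N^{-2}.
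\]
\item[(c)] With probability at least $1-c_0/t^2$, $d(\theta^+)\le c_0\{d^{3/2}+N^{-2}+t\sqrt{N/n'}\}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Differentiate \eqref{eq:key} with $p=\pi(X)$. This gives
\[
B_\theta\xi=\Big(\sum_\ell\pi_\ell\xi_\ell\Big)\wedge\Delta_\theta-\Big(U-\sum_\ell\pi_\ell g_\ell\Big)\wedge\dot\Delta ,
\]
where $\dot\Delta$ is a function of $X$ with $\|\dot\Delta\|\lesssim\sum_\ell\|\xi_\ell\|$. By \eqref{eq:interp}, $\|F_x-\sum_\ell\pi_\ell g_\ell\|\lesssim d^{1/2}$ on $D_\gamma$. Conditioning on $X$ yields
\begin{equation}\label{eq:J}
\ip{\zeta}{J\xi}=\E\ip{A_{\theta,\rho}\zeta}{A_{\theta,\pi}\xi}+O(d^{1/2})\|\zeta\|\|\xi\| .
\end{equation}
The first claim now follows from Lemma \ref{lem:coer}.

The scalar piecewise affine functions have an orthonormal basis $\beta=(\beta_1,\dots,\beta_{2N})^\top$ with $|\beta(v)|^2\lesssim N$. Hence $\|A(x)\|\lesssim\sqrt N$, and we may identify $\Xi_{\gamma,N}$ with $\R^q\times(\R^{2N}\otimes H)$. Expanding the Gram determinant shows that
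\[
\ip{a\wedge\Delta_\theta}{(U-g_1)\wedge\dots\wedge a'\wedge\dots\wedge(U-g_k)}=\alpha\ip{a}{a'}+\ip{a}{Ka'},
\]
where $\alpha$ is bounded and $K$ is a sum of boundedly many bounded rank-one operators. The $h$-block of $A^*B_\theta$ is therefore a sum of $k^2$ terms of the form $\beta(v_\ell)\beta(v_m)^\top\otimes(\alpha\,\mathrm{Id}+K)$. The blocks involving $\delta$ have rank at most $q$ and norm $O(\sqrt N)$. Thus $A^*B_\theta=K_1\otimes\mathrm{Id}+K_2$, where the matrix $K_1$ and the operator $K_2$ have Hilbert--Schmidt norms $O(N)$. The variance formula for averages in a Hilbert space, applied to $K_1$ and $K_2$, proves the second claim.

(b) Write $\xi^\oo=(\delta^\oo,h^\oo)$. On $D_\gamma$, Taylor's formula gives
\[
g^\oo_\ell-g_\ell=\xi^\oo_\ell+h^{\oo\prime}(v_\ell)\,\delta_\ell^{\oo\top}z+O(|\delta^\oo|^2).
\]
By \eqref{eq:slice} and \eqref{eq:interp}, the last two terms have $L^2(D_\gamma)$ norm $O(d^{3/2})$. Also, $g^\oo_\ell-g_\ell$ has supremum norm $O(d^{1/2})$ and $L^2$ norm $O(d)$ on $D_\gamma$. Expanding $R^\oo$ by multilinearity shows that $R_\theta-B_\theta\xi^\oo-R^\oo$ has root mean square $O(d^{3/2})$ on $\{X\in D_\gamma\}$.

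The derivative of $h^\oo$ is $2M$-Lipschitz on $V_\gamma$, so $\|\xi^\oo-\xi^\oo_N\|\lesssim N^{-2}$. Hence $w=I(X\in D_\gamma)(R_\theta-B_\theta\xi^\oo_N-R^\oo)$ has root mean square $O(d^{3/2}+N^{-2})$. The stated equation holds with $W=\PP A^*w$. Since $\E\|A\zeta\|^2\lesssim\|\zeta\|^2$, the mean of $W$ has squared norm $\lesssim\E\|w\|^2$. Its variance is $\lesssim(N/n')\E\|w\|^2$. Finally, $A^*R^\oo$ has norm $O(\sqrt N)$, and it has mean zero by \eqref{eq:moment}.

(c) Let $d_1=d^{3/2}+N^{-2}+t\sqrt{N/n'}$. By (a), (b), and Chebyshev's inequality, outside an event of probability $O(t^{-2})$ we have $\|\widehat J^{-1}\|\lesssim1$ and $\|\widehat\xi-\xi^\oo\|\lesssim d_1$. For small $d_0$, the updated coefficients are then admissible and their indices stay in $\mathcal V$. Since $G^\oo\in\mathbb G$,
\[
\|G^+-G^\oo\|_{L^2(V_\gamma)}\le2\|\widehat h-h^\oo\|\lesssim d_1 .
\]
The endpoints of $V_\gamma$ move by $O(d+d_1)$. By \eqref{eq:ext}, passing to the new interval adds $O((d+d_1)^{3/2})=O(d_1)$.
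\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

Let $T$ be the operator of Lemma \ref{lem:osc} for $(\gamma,\rho,D_\gamma)$. For $\psi=\alpha+\ip{\phi}{G^\oo}\in\Psi$, the two representations of $F_x$ give
\[
\sum_j\pi_j\,\psi(v^\oo_j)=T(\alpha+\ip{\phi}{G}).
\]
By \eqref{eq:dense} and the closedness of the range, $\sum_j\pi_je^{i\lambda v^\oo_j}$ lies in the range of $T$ for every $\lambda$. Apply Lemma \ref{lem:osc} with $w_j=v^\oo_j$ and $a_j=\pi_j$. Every $j$ has a partner, because $\pi_j\ge\varepsilon$.

In $L^2(D_\gamma)$, the function $|\eta_\lambda|(v_\ell)$ converges to $\pi_j/\rho_\ell$ if $\ell$ has partner $j$, and to zero otherwise. By \eqref{eq:slice}, $|\eta_\lambda|$ converges in $L^2(V_\gamma)$ to a function $s$. On $V_\ell(\gamma)$, we have $\varepsilon\le s\le1/\varepsilon$ a.e.\ if $\ell$ has a partner, and $s=0$ a.e.\ otherwise. The interiors of these intervals have a connected union, so every $\ell$ has a partner. Thus $k=k^\oo$.

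After relabeling, $v^\oo_\ell=\Lambda_\ell(v_\ell)$ for invertible affine maps $\Lambda_\ell$, and $\pi_\ell=\rho_\ell\,s(v_\ell)$ on $D_\gamma$. By Lemma \ref{lem:osc}(i), $\eta_\lambda-se^{i\lambda\Lambda_\ell}\to0$ in $L^2(V_\ell(\gamma))$. If the interiors of $V_\ell(\gamma)$ and $V_m(\gamma)$ meet, then $e^{i\lambda(\Lambda_\ell-\Lambda_m)}\to1$ in $L^2$ of the intersection, as $\lambda\to\infty$ through real values. The Riemann--Lebesgue lemma rules out a nonconstant difference $\Lambda_\ell-\Lambda_m$, and a nonzero constant difference gives no limit. So $\Lambda_\ell=\Lambda_m$. By connectedness, $\gamma$ is equivalent to $\gamma^\oo$.

A common affine change of index leaves $D_\gamma$ unchanged, so we may now take $v_\ell=v^\oo_\ell$. On $D^\oo$,
\[
\sum_\ell\pi_\ell\{1/s(v^\oo_\ell)-1\}=\sum_\ell\rho_\ell-\sum_\ell\pi_\ell=0 .
\]
By A5, $s=1$, and hence $\rho=\pi$. Then $\sum_\ell\pi_\ell(G-G^\oo)(v^\oo_\ell)=0$, and A5 and continuity give $G=G^\oo$ on $V^\oo$. \qed

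\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection*{(Consistency of the initial fit)}

A histogram regression estimator with a bounded response is consistent in mean integrated square under every distribution, provided that the side length tends to zero and the sample size times the cell volume tends to infinity (Gy\"orfi et al., 2002, Theorem 4.2). Apply this to $I(Y\le y)$ and integrate over $y$. By A1, $\int_{\X_2}\|\bar F_x-F_x\|^2dx\to0$ in probability. The truth is feasible in Step 2, so the fitted mixture also converges to $F_x$ in $L^2(\X_2)$ in probability.

Now take any deterministic feasible sequence $(k_n,\gamma_n,G_n,\rho_n)$ whose mixtures converge to $F_x$ in $L^2(\X_2)$. Every subsequence has a further subsequence on which $k_n$ is constant, $\gamma_n$ converges, $G_n$ converges uniformly, and $\rho_n$ converges weakly. The limit is feasible and represents $F_x$. By Theorem \ref{thm:id} and A3, $k_n=k^\oo$ eventually, $\gamma_n\to\gamma^\oo$, and $G_n\to G^\oo$ uniformly on $V^\oo$. It follows that
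\[
\sum_\ell(\rho_{n\ell}-\pi_\ell)\,G^\oo(v^\oo_\ell)\to0\quad\text{in }L^2(D^\oo).
\]
The $G^\oo(v^\oo_\ell(x))$ are affinely independent for a.e.\ $x$. Hence $\rho_n\to\pi$ in measure on $D^\oo$, and so in $L^2(D^\oo)$. We conclude that $P(\widehat k=k^\oo)\to1$, $d(\theta_0)=o_p(1)$, and $\|\rho-\pi\|_{L^2(D^\oo)}=o_p(1)$.

\subsubsection*{(Rates of $\widetilde\theta$ and $\widehat G$)}

Decrease $d_0$ in Lemma \ref{lem:newton} so that $c_0d_0^{1/2}\le1/3$. Apply part (c) to blocks $1,\dots,L$ in turn, conditionally on the earlier blocks, with $n'=n_0$ and $t=\log n$. Here $tN/\sqrt{n_0}\to0$, and the total failure probability is $O(L/\log^2n)=o(1)$. Outside the failure events, induction gives $d(\theta_j)\le d_0$ and
\[
d(\theta_j)\le d(\theta_{j-1})/3+O(n^{-7/20}\log^2n).
\]
Since $3^{-L}\le1/n$, with probability tending to one
\begin{equation}\label{eq:rate}
d(\widetilde\theta)\lesssim n^{-7/20}\log^2n,\qquad\text{so that}\qquad d(\widetilde\theta)^{3/2}=o(n^{-1/2}).
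\end{equation}
For Step 5, apply Lemma \ref{lem:newton}(c) with $N=\lceil n^{1/5}\rceil$ and a large fixed $t$. This gives $d(\theta^+)=O_p(n^{-2/5})$. By \eqref{eq:ext}, the same rate holds for $\widehat G$ on $V^\oo$.

\subsubsection*{(Asymptotic normality of $\widehat\gamma_*$)}

The pair $(\widetilde\theta,\rho)$ is independent of the main block. By conditioning and passing to subsequences, we may treat it as a deterministic sequence that satisfies \eqref{eq:rate} and has $\rho\to\pi$ in $L^2(D^\oo)$.

The $\R^q$-component of $\widehat\xi-\xi^\oo_N$ is $\widehat\gamma_*-\gamma^\oo_*$. With $N\asymp n^{3/10}$, Lemma \ref{lem:newton} gives $\|\widehat J^{-1}\|=O_p(1)$, $\|W\|=o_p(n^{-1/2})$, and
\[
\|(\widehat J^{-1}-J^{-1})\PP A^*R^\oo\|=O_p(N^{3/2}/n)=o_p(n^{-1/2}).
\]
Fix $j$ and put $\zeta_n=(J^*)^{-1}u_j$. Then
\begin{equation}\label{eq:lin}
(\widehat\gamma_*-\gamma^\oo_*)_j=\PP\ip{A_{\widetilde\theta,\rho}\zeta_n}{R^\oo}+o_p(n^{-1/2}).
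\end{equation}

We next show that $\zeta_n\to\zeta^\oo=S^{-1}u_j$. Let $\zeta'_n$ be the projection of $\zeta^\oo$ onto $\Xi_{\widetilde\gamma,N}$. Since $N\to\infty$ and the endpoints of $V_{\widetilde\gamma}$ converge to those of $V^\oo$, approximation by continuous functions gives $\zeta'_n\to\zeta^\oo$. Put $\xi_n=\zeta_n-\zeta'_n$. By Lemma \ref{lem:newton}(a) and \eqref{eq:J},
\[
\|\xi_n\|^2\lesssim\ip{\zeta_n-\zeta'_n}{J\xi_n}
=\ip{u_j-A^*_{\widetilde\theta,\pi}A_{\widetilde\theta,\rho}\zeta'_n}{\xi_n}+o(1)\|\xi_n\| .
\]
The strong convergence shown in the proof of Lemma \ref{lem:coer} gives $A^*_{\widetilde\theta,\pi}A_{\widetilde\theta,\rho}\zeta'_n\to S\zeta^\oo=u_j$. Hence $\xi_n\to0$, and $A_{\widetilde\theta,\rho}\zeta_n\to A^\oo\zeta^\oo$ in mean square.

The residual $R^\oo$ is bounded and has conditional mean zero. Therefore $\ip{A_{\widetilde\theta,\rho}\zeta_n-A^\oo\zeta^\oo}{R^\oo}$ has mean zero and variance $o(1)$. The right side of \eqref{eq:lin} thus equals $\PP\varphi_j+o_p(n^{-1/2})$. Adding the $o(n)$ observations outside the main block changes this average by $o_p(n^{-1/2})$. The central limit theorem gives the stated limit.

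\subsubsection*{(Variance estimation and nondegeneracy)}

We have $\widehat\varphi_j=\ip{A\widehat\zeta_n}{R_{\widetilde\theta}}$, where $\widehat\zeta_n=(\widehat J^*)^{-1}u_j$. By Lemma \ref{lem:newton}(a),
\[
\sup_x\|A(x)(\widehat\zeta_n-\zeta_n)\|=O_p(N^{3/2}/\sqrt n)=o_p(1).
\]
By \eqref{eq:interp}, $R_{\widetilde\theta}-R^\oo\to0$ uniformly on $\{X\in D_{\widetilde\gamma}\}$. Together with the mean square convergence above, Markov's inequality gives $\PP(\widehat\varphi_j-\varphi_j)^2=o_p(1)$. Hence $\widehat\Sigma\to\Sigma$ in probability.

Finally, suppose that the supports coincide and that $a^\top\varphi=0$ a.s.\ for some $a\in\R^q$. Let $w=A^\oo S^{-1}(a,0)$, and define $\phi_x\in H$ by $\ip{\phi_x}{u}=\ip{w(x)}{u\wedge\Delta^\oo(x)}$. By \eqref{eq:key}, $a^\top\varphi=\ip{\phi_X}{U-g^\oo_C}$. For a.e.\ $x\in D^\oo$, the continuous function $y\mapsto\int_y^1\phi_x$ is therefore constant on the common support. It follows that $\ip{\phi_x}{G^\oo(v)}$ is constant in $v\in V^\oo$, so $\ip{\phi_x}{G^{\oo\prime}(v^\oo_\ell(x))}=0$ for every $\ell$. Consequently $|a|^2=\E\ip{w}{A^\oo(a,0)}=0$. \qed

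\subsection{Proof of Theorem \ref{thm:cl}}\label{app:cl}

(a) Given the observed data, the labels are independent. Let $p_i=\max_\ell P(C_i=\ell\mid X_i,Y_i)$ and fix a relabeling. The conditional probability of making no error is at most $\prod_{i\in\mathcal I}p_i$, whose expectation is $(1-\omega)^n$. The number of errors divided by $n$ has conditional variance at most $1/n$. Its conditional mean is at least $n^{-1}\sum_{i\in\mathcal I}(1-p_i)$, which tends to $\omega$. A union bound over the relabelings proves both claims.

(b) For $x\in\X_1$, let $\nu_\ell$ be the law with distribution function $G^\oo(\cdot,v^\oo_\ell(x))$, and let $\nu=\sum_\ell\pi_\ell(x)\nu_\ell$. Write $K\nu(y)=\int e^{-|y-y'|/\sigma}\nu(dy')$. Integration by parts, \eqref{eq:interp}, and \eqref{eq:rate} give, with probability tending to one,
\begin{equation}\label{eq:score}
\sup_{x\in\X_1,\,y,\,\ell}|s_\ell(x,y)-\rho_\ell(x)K\nu_\ell(y)|\le n^{-1/6}/\sigma .
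\end{equation}
By the Lebesgue--Besicovitch differentiation theorem, for $\nu$-a.e.\ $y$,
\[
\frac{\nu_\ell[y-u,y+u]}{\nu[y-u,y+u]}\to\frac{d\nu_\ell}{d\nu}(y)
\quad\text{and}\quad\liminf\frac{\nu[y-u,y+u]}{u}>0\qquad\text{as }u\downarrow0 .
\]
Moreover, $K\nu(y)=\int_0^\infty\nu[y-u,y+u]\,\sigma^{-1}e^{-u/\sigma}du$, and the same formula holds for $\nu_\ell$. At such $y$, $K\nu(y)/\sigma$ is thus bounded below, and radii $u>\sqrt\sigma$ contribute only $o(\sigma)$. Hence $K\nu_\ell/K\nu\to d\nu_\ell/d\nu$ at $y$.

Let $(X,Y,C)$ be independent of $(\widetilde\theta,\rho)$. By \eqref{eq:score} and the consistency of $\rho$, on $\{X\in\X_1\}$,
\[
\frac{s_\ell(X,Y)}{K\nu(Y)}\stackrel{p}{\longrightarrow}\pi_\ell(X)\frac{d\nu_\ell}{d\nu}(Y)=P(C=\ell\mid X,Y).
\]
The conditional probability that $X\in\X_1$ and the rule errs therefore tends to $\omega$ in probability. The main block is independent of the rule and contains $n-o(n)$ observations, so its error count divided by $n$ tends to $\omega$. Together with (a), this proves (b).

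(c) By compactness, the component supports are at distance at least some $2u>0$ from one another, uniformly over $x\in\X_1$. The mass that $G^\oo(\cdot,v)$ gives to $(y-u,y+u)$ is lower semicontinuous in $(y,v)$. It is positive on the compact set in the definition of separation, so it is at least some $c>0$ there. By \eqref{eq:score}, simultaneously for all $i\in\mathcal I$, the score of the true cluster is at least $\varepsilon ce^{-u/\sigma}-n^{-1/6}/\sigma$. Every other score is at most $e^{-2u/\sigma}+n^{-1/6}/\sigma$. Since $1/\sigma=\sqrt{\log n}$, the first bound eventually exceeds the second. \qed

\subsection{Proof of Proposition \ref{prop:scope}}\label{app:scope}

(a) A Lipschitz density $f_0$ is bounded, so $G^\oo\in\mathbb G$ for large $M$. Suppose that $\int G^{\oo\prime}d\nu=0$, and let $\nu_1$ be the image of $\mu'\,d\nu$ under $\mu$. Then $f_0*\nu_1=0$. The Fourier transform of $f_0$ is nonzero near the origin, and that of the compactly supported measure $\nu_1$ is entire. Hence $\nu_1=0$, and so $\nu=0$.

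(b) The case $k^\oo=1$ follows from \eqref{eq:slice}. If $k^\oo=2$, the equation in A5 implies $\operatorname{sgn}\eta(v^\oo_1)+\operatorname{sgn}\eta(v^\oo_2)=0$. Differentiate in the sense of distributions along a direction orthogonal to one slope but not to the other. This shows that $\operatorname{sgn}\eta$ is a.e.\ constant on each $V_\ell(\gamma^\oo)$. The two constants are opposite and the intervals overlap, so $\eta=0$.

For general $k^\oo$, let $T_\pi$ be the operator of Lemma \ref{lem:osc} on $D^\oo$. Its range is closed, so A5 says that it is bounded below. This is an open condition on $\pi$.

To prove density, first take a constant weight vector $\pi^0$ and suppose that $T_{\pi^0}\eta=0$. Applying $k^\oo-1$ directional derivatives removes all indices but one. So $\eta$ is a polynomial on each $V_\ell(\gamma^\oo)$, and by connectedness it is a single polynomial. If it is nonzero and has degree $j$, then $\sum_\ell\pi^0_\ell(b_\ell^{\oo\top}x)^j\equiv0$. For each $j$, this confines $\pi^0$ to a proper linear subspace. Since $k^\oo\varepsilon<1$, some constant weight vector $\pi^0$ therefore satisfies A5.

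Given any $\pi$, put $\pi^s=(1-s)\pi^0+s\pi$. As in Lemma \ref{lem:osc}, $T_{\pi^s}^*T_{\pi^s}=M_s+K_s$, where both terms are polynomials in $s$. The operator $K_s$ is compact, and $M_s$ is invertible on a connected complex neighborhood of $[0,1]$. The analytic Fredholm theorem states that an analytic family of the form identity plus compact, on a connected domain, is invertible either nowhere or everywhere outside a discrete set (Reed and Simon, 1980, Theorem VI.14). Here $\mathrm{Id}+M_s^{-1}K_s$ is invertible at $s=0$. Hence A5 holds for $\pi^s$ with $s$ arbitrarily close to $1$.

(c) Let $B_1$ and $B_2$ be Bernoulli$(1/2)$ variables and let $\epsilon_0$ be standard normal, all independent of one another and of $X$. Let $Y$ be a fixed increasing transformation of $b^\top X+a_1B_1+a_2B_2+\epsilon_0$, where $b$ has first coordinate $1$ and $0<a_1<a_2$. Taking $C=1+B_1$ gives a CID model with intercepts $(0,a_1)$. Taking $C=1+B_2$ gives one with intercepts $(0,a_2)$. The two coefficient vectors are not equivalent, but the distribution of $(X,Y)$ is the same. \qed

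\end{document}
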